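# Exact Limits of Homogeneity Pursuit on the Minimum Spanning Tree of Uniform Planar Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatially clustered coefficient (SCC) regression penalizes coefficient differences along the minimum spanning tree of the observed locations. Its authors used the lasso and suggested that other penalties might do better. We find the best attainable rate for $n$ uniform locations in a square, fixed piecewise constant coefficients with piecewise smooth boundaries, independent bounded covariates, and Gaussian errors. With probability tending to one, every global minimizer under every monotone penalty has mean squared error at least $c\sqrt{\log n/n}$, even if the penalty is chosen using both the data and the truth. The SCAD, MCP and $\ell_0$ penalties attain this order in prediction, and in estimation after clipping to a fixed range. For a randomly placed straight boundary, the lower bound persists when each edge has its own penalty built from the locations. A penalty on segment lengths, which is not additive over edges, attains $n^{-1/2}$ in the same two senses. No estimator that sees the locations only through the tree and its edge lengths estimates the coefficients at a faster rate. The proofs use planar percolation and need no restricted eigenvalue condition.

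**Keywords:** Concave penalty; Continuum percolation; Lower bound; Minimum spanning tree; Spatially clustered coefficient.

## 1. Introduction

Regression relationships in spatial data often change abruptly at a front, such as the boundary between two water masses. Li and Sang (2019) introduced SCC regression to estimate such patterns. The method joins the locations by their Euclidean minimum spanning tree (MST) and penalizes the coefficient difference across each edge. They worked with the lasso, and remarked that penalties such as SCAD (Fan and Li 2001) or MCP (Zhang 2010) might improve the fit. Lin et al. (2022) took up this suggestion and proved an oracle property under conditions on a fixed design and the signal.

Existing risk bounds are usually expressed through the number $K$ of tree edges across which the true coefficients change. Li and Sang obtain the order $K\log n/n$ under a restricted eigenvalue condition. For denoising on a graph, Fan and Guan (2018) show that the $\ell_0$ penalty needs no such condition, and that $K\log(n/K)/n$ is minimax over signals with $K$ cuts on a tree. See Padilla et al. (2018) for related results on trees, and Zhang and Zhang (2012) for general concave penalties. For fixed clusters and uniform locations, $K$ has order $\sqrt n$, so these bounds give $\log n/\sqrt n$. The minimax result does not show that this is the limit, because a smooth front produces a very special set of cuts.

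In this setting, with independent bounded covariates and Gaussian errors, we show that the best rate among global minimizers with monotone penalties is exactly $\sqrt{\log n/n}$. The best rate among all estimators based on the tree is exactly $n^{-1/2}$. The upper bounds for coefficient error refer to clipped estimates. Both lower bounds hold at each fixed coefficient surface. This includes a single straight front, for which least squares over half-planes predicts at the rate $\log n/n$.

The first limit comes from a conflict between two parts of the tree. Away from the front, noise creates too many false jumps unless a jump costs at least a multiple of $\log n$. At that price, the criterion declines to split subtrees whose size is a small multiple of $\log n$. The MST has on the order of $\sqrt{n/\log n}$ such subtrees straddling the front.

The closest lower bound that we know is due to Zhang, Wainwright, and Jordan (2017). It also covers a class of separable penalties, but concerns bad local minima for a specially constructed design. Our geometric arguments build on Aizenman et al. (1999), who used percolation to bound the number of MST branches crossing an annulus. We prove the versions needed here, including the effect of the boundary of the square.

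Section 2 defines the estimators and states the results, and Section 3 discusses their scope. All proofs are in the supplementary materials that follow.

## 2. Methodology

### 2.1. SCC Model With a General Penalty

We scale the domain to $Q=[0,\sqrt n]^2$, so that the sites $s_1,\dots,s_n$ have unit density. The model is

$$y_i=x_i^{\mathrm T}\beta_i+\epsilon_i,\qquad \beta_i=\beta^\circ(s_i/\sqrt n)\in\mathbb R^p,\tag{1}$$

where $p$ and the function $\beta^\circ$ on $[0,1]^2$ are fixed. Let $T$ be the MST of the sites. We study global minimizers of

$$\sum_{i=1}^n(y_i-x_i^{\mathrm T}b_i)^2+\sum_{ij\in T}\psi(b_i-b_j).\tag{2}$$

Let $\mathcal P$ be the class of all $\psi:\mathbb R^p\to[0,\infty]$ with $\psi(0)=0$ that are *monotone*, meaning that $\psi(t)\le\psi(t')$ whenever $|t_l|\le|t'_l|$ for every $l$. The criterion of Li and Sang corresponds to $\psi(t)=n\sum_lP_\lambda(t_l)$. The class contains the lasso, ridge, bridge, SCAD, MCP and $\ell_0$ penalties and their group versions, at every value of their tuning parameters.

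Write $Xb=(x_i^{\mathrm T}b_i)_{i\le n}$. We measure estimation and prediction error by

$$L(b)=\frac1n\sum_i\min\{|b_i-\beta_i|^2,1\},\qquad R(b)=\frac1n\|X(b-\beta)\|^2.$$

A lower bound on $L$ is also a lower bound on the mean squared error. Put $M=1+\|\beta^\circ\|_\infty$. If the entries of $b$ are clipped to a fixed interval containing $[-M,M]$, the resulting mean squared error lies between $L(b)$ and a constant times $L(b)$.

### 2.2. A Segment-Length Penalty and Its Computation

List the sites in a depth-first order of $T$, as in Padilla et al. (2018). For a partition $\mathcal I$ of the list into intervals, put $H(\mathcal I)=\sum_{I\in\mathcal I}\log(2|I|)$. Let $\widehat\beta^{\mathrm{seg}}$ minimize

$$\|y-Xb\|^2+A\,H(\mathcal I)\tag{3}$$

over all $\mathcal I$ and all $b$ that are constant on its intervals. Dynamic programming solves this problem in $O(n^2)$ operations.

Logarithms of segment lengths appear in the change point criteria of Davis, Lee, and Rodriguez-Yam (2006) and Zhang and Siegmund (2007). The relevant feature of (3) is that it has no additional charge of order $\log n$ per segment. A jump close to the previous jump is therefore cheap.

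### 2.3. Theoretical Properties

**Assumption 1.**

(a) The sites are independent and uniform on $Q$.

(b) The function $\beta^\circ$ takes finitely many values and is constant on each component of $[0,1]^2\setminus\Gamma^\circ$, where $\Gamma^\circ$ is a finite union of compact $C^1$ arcs. Some open disc in the square meets $\Gamma^\circ$ in one arc, which divides it into two parts with values $\beta^-\ne\beta^+$.

(c) The $x_i$ are iid and bounded, with $E(x_ix_i^{\mathrm T})$ positive definite. The $\epsilon_i$ are iid $N(0,\sigma^2)$ with $\sigma>0$. Sites, covariates and errors are independent.

An intercept is allowed. "With high probability" means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change between uses.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) With high probability, every global minimizer $b$ of (2), for every $\psi\in\mathcal P$, satisfies*
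$$L(b)\ge c\sqrt{\log n/n}.$$

*(b) Let $\psi(t)=n\sum_lP_\lambda(t_l)$, where $P_\lambda(0)=0$ and, for a fixed $a\ge1$,*
$$a^{-1}\lambda\min(|t|,\lambda)\le P_\lambda(t)\le a\lambda^2.$$
*If $\lambda=A\sqrt{\log n/n}$ with $A$ a sufficiently large constant, then $L(b)+R(b)=O_P(\sqrt{\log n/n})$, uniformly over global minimizers $b$.*

Part (a) is simultaneous in $\psi$, so it covers every rule for selecting the penalty and its tuning parameters. Part (b) covers SCAD and MCP with fixed shape parameters, and $P_\lambda(t)=\lambda^21(t\ne0)$.

One may also give each edge its own penalty, for example through weights based on edge length or subtree size. Such weights could encode a known front, so the next result places the front at random.

**Theorem 2.** *Let Assumption 1(a) and (c) hold. Let $\beta^\circ$ equal $\beta^-$ to the left of the vertical line with abscissa $u$, and $\beta^+\ne\beta^-$ to its right, where $u$ is uniform on $[1/3,2/3]$ and independent of the sites, covariates and errors. In (2), let edge $e$ carry a penalty $\psi_{e,\lambda}\in\mathcal P$ that is determined by the sites and is nondecreasing in $\lambda>0$. Then, with high probability, every global minimizer for every $\lambda$ satisfies $L(b)\ge c\sqrt{\log n/n}$.*

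Call an estimator *tree-based* if it is a function of the labeled tree $T$, its edge lengths, the covariates and the responses. Examples are the output of a local search for (2) and an adaptive lasso with an SCC pilot.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Every sequence of tree-based estimators satisfies $L(\widehat\beta)\ge cn^{-1/2}$ with high probability, where $c$ does not depend on the estimators.*

*(b) If $A$ in (3) is a sufficiently large constant, then $L(\widehat\beta^{\mathrm{seg}})+R(\widehat\beta^{\mathrm{seg}})=O_P(n^{-1/2})$.*

**Corollary 1.** *Let Assumption 1 hold with $p=1$ and $x_i\equiv1$. The least squares estimator that is told the true cut edges has mean squared error of exact order $n^{-1/2}$ in probability. With high probability, it is not a global minimizer of (2) for any $\psi\in\mathcal P$.*

The proofs also show that, under Assumption 1, the restricted eigenvalue in condition (6) of Li and Sang is $O(1/n)$ with high probability. That condition is therefore unavailable in this setting.

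## 3. Conclusions and Discussion

Under Assumption 1, the choice of a monotone penalty can improve the benchmark $\log n/\sqrt n$ by a factor $\sqrt{\log n}$ and no more. Criterion (3) gains a second such factor and reaches the oracle rate. Any further gain requires spatial information beyond the MST. The two-step scheme mentioned by Li and Sang and the random spanning trees of Luo, Sang, and Mallick (2021) use such information, and our lower bounds do not apply to them.

Theorems 1 and 2 concern global minimizers. For local algorithms and for weights built from a tree-based pilot, we prove only Theorem 3(a). Section S2 extends Theorem 1(a) to continuous covariate fields, and to bounded minimizers under nonmonotone penalties such as the reciprocal lasso. We do not treat nonuniform locations or higher dimensions.

## Supplementary Materials: Proofs

Put $\Gamma=\sqrt n\,\Gamma^\circ$. Exchanging the names $\beta^\pm$ if necessary, fix a coordinate $k$ and $d\in(0,1]$ with $\beta_k^+-\beta_k^-\ge d$. Let $e_k$ be the $k$th unit vector. A subtree is *pendant* if exactly one edge joins it to the rest of $T$. Its *root* is its endpoint of that edge. The square with center $w$ and side $r$ is denoted by $B(w,r)$.

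### S1. Geometry of the MST

A *$t$-path* is a sequence of sites with steps shorter than $t$. A *$t$-cluster* is a maximal set of sites connected by $t$-paths. We use three standard facts.

- **(T1)** Degrees in $T$ are at most six.
- **(T2)** Each $t$-cluster induces a subtree of $T$ whose edges are shorter than $t$.
- **(T3)** The open disc having an edge of $T$ as a diameter contains no site.

By (T3), $(u-a)\cdot(v-a)\ge0$ for every edge $uv$ and site $a$. If $u$ and $v$ are both at distance at least $t$ from $a$, then the whole edge is at distance at least $t/\sqrt2$. This gives a fourth fact.

- **(T4)** An edge that meets the open disc of radius $t/2$ about a site $a$ has an endpoint at distance less than $t$ from $a$.

We also need a comparison with the Poisson process.

- **(P)** If $D\subset Q$ has area at most $n/2$, the law of the sites in $D$ has density at most $C$ relative to a unit-rate Poisson process on $D$.

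Indeed, at a configuration of $j$ points the density equals $P\{\mathrm{Poi}(n-|D|)=n-j\}/P\{\mathrm{Poi}(n)=n\}$, which is bounded by Stirling's formula. Independent marks do not affect the bound.

For a unit-rate Poisson process on the plane, let $O_t$ be the union of the open discs of radius $t/2$ about its points. Let $q(r,t)$ be the probability that no curve in $O_t$ crosses a given $3r\times r$ rectangle lengthwise. As $t$ increases, $q$ decreases from one to zero. It is continuous in $t$, because tangencies and other boundary coincidences have probability zero at each fixed $t$.

Choose $t(r)$ with $q(r,t(r))=1/100$. There is a constant $r_*\ge1$ such that $t(r)\le r/10$ for $r\ge r_*$. To see this, note that a row of 120 nonempty squares of side $r/40$ gives a crossing at $t=r/10$.

**Lemma 1.** *For the Poisson process, with $r\ge r_*$ and $t=t(r)$:*

*(i) $q(3^jr,t)\le2^{-2^j}$ for all $j\ge0$.*

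*(ii) With probability at least $c$, no curve in $O_t$ joins $B(w,r)$ to the boundary of $B(w,3r)$.*

*(iii) The largest number of vertex-disjoint $t$-paths from $B(w,r)$ to the outside of $B(w,3r)$ has second moment at most $C$.*

*Proof.* (i) Seven lengthwise crossings of $3r\times r$ rectangles, four horizontal and three vertical, force a crossing of a $9r\times r$ strip. A $9r\times3r$ rectangle contains two such strips at distance $r>t$, and their crossings are independent. Thus $q(3r,t)\le49q(r,t)^2$. Iterating proves (i).

(ii) We use Theorem 1 of Köhler-Schindler and Tassion (2023). It gives an increasing homeomorphism $f$ of $[0,1]$ with the following property. For every positively associated bond percolation invariant under the symmetries of $\mathbb Z^2$, and every $6N\times2N$ lattice rectangle,
$$P(\text{long crossing})\ge f\{P(\text{short crossing})\}.$$

Apply this on the lattice of mesh $r/(2N)$, declaring an edge open if it lies in $O_t$. Positive association follows from the Poisson FKG inequality (Meester and Roy 1996). A lattice crossing is a crossing in $O_t$. Since $O_t$ is open, a crossing in $O_t$ yields a lattice crossing for all large $N$. Hence $O_t$ crosses the rectangle the short way with probability at most $f^{-1}(0.99)<1$.

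A curve as in (ii) crosses one of four such rectangles the short way. The FKG inequality now gives (ii).

(iii) The Poisson BK inequality (van den Berg 1996) states that an increasing event occurs on $j$ disjoint sets of points with probability at most the $j$th power of its probability. By (ii), the count has a geometric tail. ∎

The next lemma isolates the front with few cuts.

**Lemma 2.** *For $1\le\rho\le\sqrt n$, there are a set $U$ of sites and a set $F$ of edges, determined by the sites, with*
$$E|U|\le C\sqrt n\,\rho,\qquad E|F|\le C\sqrt n/\rho.$$
*Each component of $T-F$ either lies in $U$, or is disjoint from $U$ and has constant $\beta$.*

*Proof.* **Step 1: reduction to one cell.** Suppose that $U$ contains all sites within distance $\rho$ of $\Gamma$. Let $F$ consist of the set $\partial U$ of edges leaving $U$, together with all edges longer than $\rho$ that meet $\Gamma$. The assertion about components then holds.

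An edge of length $s$ meeting $\Gamma$ has an endpoint in a region of area at most $C\sqrt n\,s$. By (T3), it also requires an empty region of area at least $cs^2$. The expected number of these long edges is thus at most
$$C\sqrt n\int_\rho^\infty s^2e^{-cs^2}\,ds\le C\sqrt n/\rho.$$

It remains to choose $U$ and bound $|\partial U|$. If $\rho\le3r_*$, take the sites within distance $\rho$ of $\Gamma$ and use (T1). If $\rho\ge\sqrt n/30$, take all sites.

Otherwise, tile $Q$ by cells of side $h\in[\rho,2\rho]$. For a cell $z$, let $N_z$ be the largest number of vertex-disjoint paths of $T$ from $z$ to the outside of the $7\times7$ block of cells centered at $z$. By Menger's theorem, some $N_z$ vertices meet all such paths. Delete their incident edges, and let $U_z$ be the union of the remaining components that meet $z$. Then $U_z$ contains all sites of $z$, lies in the block, and satisfies $|\partial U_z|\le6N_z$.

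Let $U$ be the union of the $U_z$ over the $O(\sqrt n/\rho)$ cells within distance $\rho$ of $\Gamma$. It suffices to prove $EN_z\le C$.

**Step 2: two barriers.** Put $r_j=h/3^{j+1}$ and $t_j=t(r_j)$ for $0\le j\le J$, where $J$ is the last index with $r_j\ge r_*$. *Ring $i$* consists of the cells at sup-distance exactly $i$ cells from $z$. It is a union of four strips, each one cell wide.

Consider the strips of rings 1 and 3 that have a cell in $Q$, and intersect them with $Q$. Let $E_j$ be the event that each resulting rectangle is crossed lengthwise by a curve covered by discs of radius $t_j/2$ about points of $Q$. On $E_j$, the crossings in each ring form a connected set that separates $z$ from the outside of the block within $Q$. Let $\mathcal C_1$ and $\mathcal C_3$ be the corresponding $t_j$-clusters.

By (T4), every path counted by $N_z$ has a vertex of $\mathcal C_i$ within $3t_j/2$ of ring $i$, for $i=1,3$. If $\mathcal C_1\ne\mathcal C_3$, these are disjoint subtrees. Every such path then contains the unique bridge between them, so $N_z\le1$.

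If $\mathcal C_1=\mathcal C_3$, then (T2) shows that the subpath between the two vertices is a $t_j$-path. It starts in the central $5\times5$ block and travels a sup-distance of at least $h-3t_j>2r_j$. Tile that block by squares of side $r_j$, and let $V_j$ be the sum of their counts from Lemma 1(iii). Then $N_z\le V_j$.

Finally, $N_z$ never exceeds the number $V_{J+1}$ of points in $z$. For every configuration, therefore,
$$N_z\le1+V_0+\sum_{j=0}^JV_{j+1}1(E_j^c).\tag{4}$$
The right side depends only on the points in a region of area at most $64h^2\le n/2$. By (P), we may bound its expectation under the Poisson law. Under that law, $(EV_j^2)^{1/2}\le C9^j$ for $j\le J+1$.

**Step 3: the barriers are likely.** Fix one rectangle in the definition of $E_j$, and write $t=t_j$. Its middle third has width $r_0$ and length at most $21r_0$. By Lemma 1(i) and gluing, the full-plane set $O_t$ crosses this middle third except with probability $\delta\le C2^{-2^j}$. If neither end lies on $\partial Q$, all discs involved have centers in $Q$.

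Otherwise exactly one end lies on $\partial Q$, and we may take it to be on the left side of $Q$. Condition on the points with first coordinate at least $t/2$. Let $G$ be the part of the middle third that can be reached from its right end, within the middle third, through their discs. Let $W$ be the set of positions with first coordinate in $(-t/2,t/2)$ whose disc meets $G$, and let $W^+$ be the part of $W$ with positive first coordinate.

A full-plane crossing requires a point in $W$. A point in $W^+$ completes a crossing of the whole rectangle using only centers in $Q$. Reflection in the left side of $Q$ maps the other part of $W$ into $W^+$, up to a null set, so $|W^+|\ge|W|/2$. The failure probability is thus at most
$$Ee^{-|W^+|}\le(Ee^{-|W|})^{1/2}\le\delta^{1/2}.$$

It follows that $P(E_j^c)\le C2^{-2^{j-1}}$. Applying the Cauchy–Schwarz inequality to each term of (4) gives $EN_z\le C$. ∎

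Call a pendant subtree *$m$-balanced* if it has at most $300m$ sites, of which at least $m/5$ have value $\beta^-$ and at least $m/5$ have value $\beta^+$.

**Lemma 3.** *Let $m=\rho^2\to\infty$ with $m\le\log n$. With probability at least $1-Ce^{-c\sqrt n/\rho}$, there are $N=\lceil c_1\sqrt n/\rho\rceil$ disjoint $m$-balanced subtrees, where $c_1>0$ does not depend on $m$.*

*Likewise, fix a vertical line with abscissa in $[\sqrt n/4,3\sqrt n/4]$. With the same probability, there are $N$ disjoint pendant subtrees within distance $8\rho$ of it that are $m$-balanced for every vertical front within distance $\rho/4$ of it.*

*Proof.* Suppose $B(w,16\rho)\subset Q$, and put $t=t(\rho)$. Form rings of cells of side $\rho$ around $B(w,\rho)$. Consider the event that

- $O_t$ contains a circuit around the central cell in ring 1;
- the event of Lemma 1(ii) holds for every cell of ring 4;
- $O_t$ contains a circuit around the central cell in ring 7.

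Under the Poisson law these three conditions are independent, and each has probability at least $c$ by FKG. They depend only on the points in $B(w,16\rho)$.

On this event, the clusters $\mathcal C_1$ and $\mathcal C_7$ of the two circuits lie on opposite sides of ring 4. Delete the vertices of $\mathcal C_7$ from $T$, and let $S$ be the component containing $\mathcal C_1$. Since $\mathcal C_7$ is a subtree, $S$ is pendant. By (T4), no edge of $S$ meets the outer circuit, so $S\subset B(w,16\rho)$. The tree path from any site of $B(w,\rho)$ to $\mathcal C_7$ crosses the inner circuit, and so visits $\mathcal C_1$ first. Thus $S$ contains every site of $B(w,\rho)$.

Choose at least $c\sqrt n/\rho$ centers $w$, with disjoint squares $B(w,16\rho)$, along a compact part of the scaled arc from Assumption 1(b). The arc splits each central cell into two parts of area $(1/2+o(1))m$. Hence the required counts of sites hold in each square with probability tending to one. Independence, Hoeffding's inequality and (P) prove the first claim.

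For the second claim, put the centers on the given line. Require at least $m/5$ sites in both the leftmost and the rightmost quarter of the central cell, and argue in the same way. ∎

We also need pendant paths. For $j\ge2$, call $(1,0),\dots,(j,0)$ the *row*, and call the integer points on the boundary of $[0,j+2]\times[-2,2]$ the *fence*.

**Lemma 4.** *Suppose that $[-1,j+3]\times[-3,3]$ contains exactly one site within $1/20$ of each row or fence point, and no other site. Let $v_i$ be the site near $(i,0)$. Then $v_1,\dots,v_j$ form a pendant path attached to $v_0$. The Poisson probability of this configuration is at least $e^{-Cj}$.*

*Proof.* The row and fence sites lie in one $1.2$-cluster. The only pairs at distance less than $1.2$ that involve a row site are the pairs $v_{i-1}v_i$ with $1\le i\le j$. By (T2), these are exactly the tree edges within the cluster that meet the row.

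An edge from a row site to another cluster would cross the polygon through the fence sites. The crossing point would be at least $0.9$ from both endpoints and at most $0.55$ from a fence site, contradicting (T3). The probability bound holds because both the area and the number of prescribed sites are $O(j)$. ∎

### S2. Proof of Theorem 1(a)

The next lemma allows a different penalty $\psi_{ij}\in\mathcal P$ on each edge. Call a subtree $S$ *cheap* if there are a function $g:S\to[-M,M]$ and sets $S^-,S^+\subset S$, each of size $\lceil m/10\rceil$, such that
$$\min_{S^+}g-\max_{S^-}g\ge d/2,\qquad \sum_{ij\in T:\ i,j\in S}\psi_{ij}\{(g_i-g_j)e_k\}\le C_2m.\tag{5}$$

**Lemma 5.** *There are constants $\eta,C_2>0$, not depending on $m$, with the following property. Take $N\to\infty$ disjoint $m$-balanced subtrees, chosen independently of the errors. With high probability, for every choice of edge penalties that has a global minimizer $b$ with $nL(b)\le\eta mN$, at least $N/4$ of these subtrees are cheap.*

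*Proof.* Let $Z$ be the union of the subtrees. Consider the sets $W\supset Z$ of size $s$ in which every vertex is connected to $Z$ within $W$. By (T1), an exploration from $Z$ identifies $W$ with at most $6s$ binary answers, so there are at most $2^{6s}$ such sets. For each one, $P(\sum_W\epsilon_i^2>Cs)\le e^{-5s}$ if $C$ is large. With high probability, all of them satisfy
$$\sum_{i\in W}\epsilon_i^2\le C|W|.\tag{6}$$

Put $\eta=d^2/320$, and let $b$ be as in the statement. Let $W$ consist of $Z$ and all components of $\{i:|b_i|_\infty>M\}$ that meet $Z$. Each site with $|b_i|_\infty>M$ contributes one to $nL(b)$, so $|W|\le301mN$.

Obtain $\bar b$ from $b$ by clipping all entries on $W$ to $[-M,M]$. No edge penalty increases. Within $W$, this holds because clipping is a contraction in each coordinate. On an edge leaving $W$, either the inner value is unchanged or the outer value already lies in $[-M,M]^p$.

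Next obtain $b'$ from $\bar b$ by giving each of the $N$ subtrees the value at its root. This removes their internal penalties and changes no other edge difference. Since $b$ is a minimizer, the total internal penalty of $\bar b$ on the subtrees is at most
$$\|y-Xb'\|^2-\|y-Xb\|^2\le\sum_{i\in W}(y_i-x_i^{\mathrm T}b'_i)^2\le C_3mN,$$
where we used (6). With $C_2=4C_3$, at most $N/4$ subtrees have internal penalty above $C_2m$.

Call site $i$ accurate if $|b_i-\beta_i|\le d/4$. A subtree with fewer than $m/10$ accurate sites of one of the two values contributes at least $md^2/160$ to $nL(b)$. There are at most $N/2$ such subtrees. Each of the remaining $N/4$ or more subtrees satisfies (5), with $g$ the $k$th coordinate of $\bar b$. ∎

**Lemma 6.** *There is $\gamma_1>0$ such that, with $\ell=\lceil\gamma_1\log n\rceil$, the following holds with high probability. If $\psi\in\mathcal P$ has a global minimizer $b$ with $nL(b)\le n^{3/5}$, then*
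$$\psi(te_k)\ge\tfrac12\{\ell\min(|t|,1)-1\}\quad\text{for all real }t.\tag{7}$$

*Proof.* Let $|x_i|\le\xi$. Place at least $cn/\ell$ disjoint copies of the rectangle of Lemma 4, with $j=2\ell$, in a region of area at most $n/2$ where $\beta$ is constant. Call a copy successful if it has the configuration of that lemma and every row site satisfies
$$x_{ik}\epsilon_i\ge\xi^2+1,\qquad|\epsilon_i|\le C.$$
For a suitable $C$, this condition has a fixed positive probability at each site. The Poisson probability of success is thus at least $e^{-C'\ell}$. If $\gamma_1$ is small, independence and (P) give at least $n^{4/5}$ successful copies with high probability.

If $nL(b)\le n^{3/5}$, some successful copy has $|b_i-\beta_i|\le n^{-1/10}$ at all of $v_0,\dots,v_{2\ell}$. Fix $t\in[1/\ell,1]$, and put $g_j=t\min(j,\lceil1/t\rceil)$. Then $0\le g_j\le2$, and $g_j\ge1$ for $j\ge\ell$.

Replace $b_{v_j}$ by $b_{v_0}+g_je_k$ for $1\le j\le2\ell$. The residual sum of squares falls by
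$$\sum_{j=1}^{2\ell}\bigl(2x_{v_jk}\epsilon_{v_j}g_j-x_{v_jk}^2g_j^2\bigr)+o(1)\ge2\sum_jg_j+o(1)\ge\ell.$$
The penalty rises by at most $\lceil1/t\rceil\psi(te_k)\le2\psi(te_k)/t$. Hence $\psi(te_k)\ge\ell t/2$. Monotonicity gives (7) for $|t|>1$, and (7) is trivial for $|t|<1/\ell$. ∎

To prove Theorem 1(a), put $m=\gamma\ell$ for a small constant $\gamma$, and work on the events of Lemmas 3, 5 and 6. These events do not depend on $\psi$.

Suppose that a minimizer has $nL(b)\le\eta mN$, which is less than $n^{3/5}$ for large $n$. Then some balanced subtree is cheap. A path in it from $S^-$ to $S^+$ has fewer than $300m$ edges, and $\sum\min(|g_i-g_j|,1)\ge d/2$ along this path. By (5) and (7),
$$C_2m\ge\ell d/4-150m.$$
This is false if $\gamma<d/\{4(C_2+150)\}$. Thus $nL(b)>\eta mN\ge c\sqrt{n\log n}$. ∎

**Remark 1.** Theorem 1(a) also holds when $x_i=x^\circ(s_i/\sqrt n)$ for a fixed continuous field $x^\circ$ whose $k$th coordinate is not identically zero. Lemma 5 uses only boundedness of the covariates. In Lemma 6, place the rectangles where $|x_k^\circ|$ is bounded away from zero.

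**Remark 2.** Fix $M'\ge M$. Theorem 1(a) also holds for all $\psi(t)=\sum_l\varphi(t_l)$ with $\varphi$ even, nonnegative and zero at the origin, if we consider only minimizers with entries in $[-M',M']$. Lemma 5 then needs no clipping, and holds with $M'$ in place of $M$. In Lemma 6, the threshold $M'\xi^2+1$ makes the same comparison valid for all $t\in[1/\ell,2M']$, which covers the increments needed.

### S3. Proof of Theorem 1(b)

Take $U$ and $F$ from Lemma 2 with $\rho=\sqrt{\log n}$. Let $b^*$ equal zero on $U$ and $\beta$ elsewhere. It changes only across edges of $F$, and
$$\|b^*-\beta\|^2\le C|U|,\qquad |U|+(|F|+1)\log n=O_P(\sqrt{n\log n}).\tag{8}$$

For $v\in(\mathbb R^p)^n$, let $K(v)$ count the edges across which $v$ changes, and put $\mathrm{TV}(v)=\sum_{ij\in T}|v_i-v_j|_1$. With high probability, all $v$ satisfy
$$|\epsilon^{\mathrm T}Xv|\le C\sqrt{(K(v)+1)\log n}\,\|Xv\|,\tag{9}$$
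$$|\epsilon^{\mathrm T}Xv|\le C\sqrt{n\log n}\,\{\|v\|_\infty+\mathrm{TV}(v)\}.\tag{10}$$
For (9), there are at most $n^K$ sets of $K$ cut edges, and each confines $Xv$ to a subspace of dimension at most $p(K+1)$. A chi-squared tail bound and a union bound suffice. For (10), expand $v$ into a constant plus its edge increments times indicators of subtrees, and bound the resulting $np$ Gaussian sums.

Let $b$ be a minimizer, and put
$$D=\sum_{ij\in T}\sum_l\min(1,|b_{il}-b_{jl}|/\lambda).$$
Round every entry of $b$ down to a uniformly shifted grid of spacing $\lambda$. The expected number of nonzero coordinate increments after rounding is $D$. Some shift therefore gives an array $\tilde b$ with
$$K(\tilde b)\le D,\qquad\|b-\tilde b\|_\infty\le\lambda,\qquad\mathrm{TV}(b-\tilde b)\le2\lambda D.$$
For the last bound, each increment of $b-\tilde b$ is at most $\lambda$ in size, and it equals the increment of $b$ wherever $\tilde b$ does not change.

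Comparing the criterion at $b$ and $b^*$ gives
$$nR(b)+a^{-1}A^2D\log n\le C|U|+apA^2|F|\log n+2\epsilon^{\mathrm T}X(b-b^*).$$
Apply (9) to $v=\tilde b-b^*$ and (10) to $b-\tilde b$. For $A\ge1$, the last term is at most
$$\tfrac12nR(b)+C\{|U|+(A^2+|F|+AD)\log n\},$$
where $C$ does not depend on $A$. For large $A$ we obtain
$$nR(b)+D\log n\le C_A\{|U|+(|F|+1)\log n\}.\tag{11}$$
Together with (8), this bounds $R$.

To bound $L$, list the sites in depth-first order. Call an interval $I$ *deficient* if the least eigenvalue of $|I|^{-1}\sum_{i\in I}x_ix_i^{\mathrm T}$ is less than half that of $E(x_1x_1^{\mathrm T})$. By Hoeffding's inequality,
$$P(I\text{ is deficient}\mid T)\le Ce^{-c|I|}.\tag{12}$$
Split the list into blocks with lengths between $C\log n$ and $2C\log n$. For large $C$, with high probability none is deficient.

A depth-first traversal uses each edge twice, so $v$ changes at most $2(D+|F|)$ times along the list (Padilla et al. 2018, Lemma 1). On a block without a change, $\sum|v_i|^2\le C\sum(x_i^{\mathrm T}v_i)^2$. Consequently
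$$nL(b)\le C\{\|Xv\|^2+(D+|F|)\log n+n\lambda^2+|U|\}.$$
Since $\|Xv\|^2\le C\{nR(b)+n\lambda^2+|U|\}$, the result follows from (8) and (11). ∎

### S4. Proof of Theorem 2

Put $m=\rho^2=\gamma\log n$, with $\gamma$ chosen below. Call the vertical lines with abscissas in $(\rho/2)\mathbb Z\cap[\sqrt n/4,3\sqrt n/4]$ *columns*. By Lemma 3 and a union bound, with high probability each column has a family of $N$ subtrees as described there. Condition on the sites and fix these families.

Let $\mathcal W_\lambda$ be the set of triples $(S,S^-,S^+)$, with $S$ in one of the families, that satisfy (5) for some $g$ under the penalties $\psi_{e,\lambda}$. These finite sets shrink as $\lambda$ increases, and they depend only on the sites. Call a column *$\lambda$-cheap* if at least $N/4$ of its subtrees occur in $\mathcal W_\lambda$. We split the values of $\lambda$ into two classes.

**Values with fewer than $n^{1/4}$ cheap columns.** By nesting, fewer than $n^{1/4}$ columns are cheap for any of these values. The column nearest to the front is among them with probability $O(\rho n^{-1/4})=o(1)$. Apply Lemma 5 to the family of that column. With high probability, all minimizers for all these $\lambda$ have $nL(b)>\eta mN$.

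**The remaining values.** If there are any, let $\mathcal W$ be the smallest of their sets $\mathcal W_\lambda$. Keep every fortieth of its cheap columns, and discard those within $16\rho$ of the front. This leaves at least $cn^{3/4}/\rho$ disjoint pendant subtrees on each of which $\beta$ is constant. For each, fix a triple in $\mathcal W$.

Let $\Lambda$ be a large constant. Call such a subtree *misleading* if $|\epsilon_i|\le C_\Lambda$ throughout, and $x_{ik}\epsilon_i$ is within one of $\Lambda$ on $S^+$, of $-\Lambda$ on $S^-$, and of zero elsewhere. For a suitable $C_\Lambda$, these events are independent and each has probability at least $e^{-C'_\Lambda m}$. Given $\Lambda$, choose $\gamma$ so that this exceeds $n^{-1/20}$. With high probability, at least $n^{2/3}$ subtrees are misleading.

Suppose that a minimizer $b$ for one of these $\lambda$ has $nL(b)\le n^{3/5}$. Then $|b_i-\beta_i|\le n^{-1/30}$ throughout some misleading subtree $S$, with root $o$. Its triple belongs to $\mathcal W_\lambda$, so there is a function $g$ satisfying (5).

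Replace $b_i$ on $S$ by $b_o+(g_i-g_o)e_k$. The penalty rises by at most $C_2m$. Since $|S^+|=|S^-|$,
$$\sum_{i\in S}x_{ik}\epsilon_i(g_i-g_o)\ge\Lambda dm/20-600Mm.$$
The residual sum of squares therefore falls by at least $\Lambda dm/10-Cm-o(1)$, where $C$ does not depend on $\Lambda$. For large $\Lambda$, this contradicts minimality.

In both classes, $nL(b)\ge c\sqrt{n\log n}$. ∎

### S5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3(a).* Place at least $c\sqrt n$ disjoint copies of the rectangle of Lemma 4, with $j=2$, along a compact part of the arc separating $\beta^-$ from $\beta^+$. Rotate each so that its point $(2,0)$ lies on the arc and the row is tangent there. Call a copy *active* if it has the configuration of Lemma 4, the site $v_1$ is within $1/200$ of $(1,0)$, and $|v_2-v_1|$ is within $1/200$ of one. By independence and (P), with high probability at least $c\sqrt n$ copies are active.

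Condition on the covariates, the set of active copies, the labels and edge lengths of their leaves $v_2$, and the positions of all other sites. This determines $T$ and its edge lengths, because deleting leaves from an MST gives the MST of the remaining sites.

The active leaves are now independent. Each is uniform on a circular arc about its parent, inside its disc of radius $1/20$. This arc has length less than $1/8$ and extends at least $1/25$ to either side of the tangent. On this scale $\Gamma$ is within $o(1)$ of its tangent. Each of the values $\beta^\pm$ thus has conditional probability at least $1/4$.

Now condition on the responses as well. The estimate is then fixed, and the leaf values remain independent. With high probability, at least $c\sqrt n$ active leaves have $|y_i|\le1$. For these leaves the Gaussian likelihood ratio between $\beta^+$ and $\beta^-$ is bounded above and below, so both values have conditional probability at least $c$. Any estimate is at distance at least $d/2$ from one of them. Hoeffding's inequality gives $nL(\widehat\beta)\ge c\sqrt n$ with high probability. ∎

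*Proof of Theorem 3(b).* We use a weighted union bound in the manner of Barron, Birgé, and Massart (1999). Since $\sum_{j\ge1}(2j)^{-2}<1/2$, summing over all sequences of interval lengths gives
$$\sum_{\mathcal I}e^{-2H(\mathcal I)}\le1.$$
Each interval of the common refinement $\mathcal I\vee\mathcal I'$ shares its right endpoint with an interval of $\mathcal I$ or $\mathcal I'$ that contains it. Hence
$$H(\mathcal I\vee\mathcal I')\le H(\mathcal I)+H(\mathcal I').$$

Condition on the sites. For an interval $I$, let $\Pi_I$ project onto the span of the $p$ covariate vectors restricted to $I$, and put
$$Z_I=\|\Pi_I\epsilon\|^2+|I|\,1(I\text{ is deficient}).$$
By (12) and the chi-squared tail, $Ee^{cZ_I}\le2$ for a small $c$ that does not depend on $I$. These variables are independent on disjoint intervals, so $E\exp(c\sum_{I\in\mathcal I}Z_I)\le e^{H(\mathcal I)}$. By Markov's inequality, with probability at least $1-1/n$,
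$$c\sum_{I\in\mathcal I}Z_I\le3H(\mathcal I)+\log n\quad\text{for all }\mathcal I.\tag{13}$$

Let $(b,\mathcal I)$ minimize (3), and let $\mathcal I^*$ consist of the maximal runs on which $\beta$ is constant. The array $b-\beta$ is constant on the intervals of $\mathcal I\vee\mathcal I^*$. Comparison with $(\beta,\mathcal I^*)$, followed by (13), gives
$$nR(b)+AH(\mathcal I)\le AH(\mathcal I^*)+\tfrac12nR(b)+C\{H(\mathcal I)+H(\mathcal I^*)+\log n\}.$$
Moreover, $nL(b)$ is at most $CnR(b)$ plus the total length of the deficient intervals of $\mathcal I\vee\mathcal I^*$, which (13) also bounds. For large $A$, it follows that
$$nL(b)+nR(b)\le C_A\{H(\mathcal I^*)+\log n\}.$$

It remains to show $EH(\mathcal I^*)\le C\sqrt n$. Let $G(\rho)$ count the runs of length at least $\rho^2$, and take $U,F$ from Lemma 2 at scale $\rho$. The depth-first list splits into at most $2|F|+1$ intervals, each lying in one component of $T-F$.

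A run must end either at the end of one of these intervals or inside an interval contained in $U$. The right endpoints of the runs counted by $G(\rho)$ are at least $\rho^2$ apart. Therefore
$$G(\rho)\le2(2|F|+1)+|U|/\rho^2,\qquad EG(\rho)\le C\sqrt n/\rho.$$
Finally, $H(\mathcal I^*)\le C\sum_{j\ge0:\,2^j\le\sqrt n}G(2^j)$, and the expectations sum to $O(\sqrt n)$. ∎

*Proof of Corollary 1.* Lemma 2 with $\rho=1$ gives $K(\beta)\le|F|+6|U|=O_P(\sqrt n)$. In the proof of Theorem 3(a), each active leaf independently differs from its parent with conditional probability at least $1/4$. Thus $K(\beta)\ge c\sqrt n$ with high probability. Given the sites, the oracle's mean squared error is distributed as $\sigma^2\chi^2_{K(\beta)+1}/n$. This proves the first claim, and Theorem 1(a) gives the second. ∎

The same leaves, which exist for every $p$, justify the last assertion of Section 2.3. In Li and Sang's parameterization, the coordinate vector of a true cut at a leaf lies in their restricted cone. Its design column is a covariate multiplied by the centered indicator of that leaf, and so has bounded norm. Their condition (6) then forces $\Phi\le C/n$.
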